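\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Range}{\operatorname{Range}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\be}{\mathbf e}
\newcommand{\br}{\mathbf r}
\newcommand{\bc}{\mathbf c}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bbf}{\mathbf f}
\newcommand{\tP}{\widetilde P}
\newcommand{\tu}{\widetilde{\mathbf u}}

\title{A short proof of the energy error estimates for modified\\
AMG coarse spaces under the weak approximation property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
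For a symmetric positive definite matrix, Hu and Vassilevski showed that an
algebraic multigrid (AMG) coarse space with the weak approximation property
(WAP) can be modified so that its Galerkin solution is accurate in energy norm.
The modification uses the inverse of a block of the matrix, and a perturbation
term appears when a polynomial replaces that inverse. We give one short argument
for the exact inverse and for every approximate inverse. It applies the WAP to a
vector that the modification leaves unchanged. As a result, it needs neither the
energy stability of the coarse projection nor an operator estimate comparing the
exact and approximate modifications. Under the scaling assumed by Hu and
Vassilevski, and with one polynomial used for all columns of the prolongation,
we recover their estimates for the smoothed aggregation, Chebyshev and conjugate
gradient polynomials with equal or smaller constants. For the smoothed
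aggregation polynomial of degree $\nu$, the perturbation constant drops from
$\eta_w^2/(2\nu+1)$ to $\eta_w/(2\nu+1)$, where $\eta_w$ is the WAP constant.
\end{abstract}

\section{Introduction}\label{sec:intro}
Algebraic multigrid solves a system $A\bu=\bbf$ with a symmetric positive
definite (SPD) matrix by combining a smoother with a correction from a coarse
space $\Range(P)$. Two-grid convergence is governed by the \emph{weak
approximation property} (WAP). It asks that each vector $\bv$ lie within
$\eta_w\|\bv\|_A$ of the coarse space, where distance is measured in the norm of
a second, usually diagonal, SPD matrix $D$ (cf., e.g., \cite{MLBFP}). More is
needed if the coarse problem is to replace the fine one, as in numerical
\emph{upscaling}. There one wants the \emph{strong approximation property}
(SAP), a bound on the energy norm of the Galerkin error in terms of $\|A\bu\|$.

Hu and Vassilevski \cite{HV} pass from the first property to the second by an
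algebraic version of the construction of M{\aa}lqvist and Peterseim \cite{MP}.
From each coarse vector they subtract its energy projection onto the
$D$-orthogonal complement of $\Range(P)$. The result is a form of ideal
interpolation \cite{FV}, for which the SAP is also discussed in \cite{MOSS}.
Since it is dense in general, they also approximate the projection by means of a
polynomial of degree $\nu$. With $D$ scaled so that $A\le D$, their main result
is that the Galerkin solution $\tu$ from the modified space satisfies
\begin{equation}\label{eq:HV}
\|\bu-\tu\|_A\le\eta_w\|D^{-\frac12}A\bu\|+\gamma\,\|\bu\|_A .
\end{equation}
Here $\gamma=0$ for the exact projection \cite[Theorem~3.3]{HV}. For the smoothed
aggregation (SA), Chebyshev and conjugate gradient (CG) polynomials
\cite[Theorems~4.6, 4.8 and~4.9]{HV}, respectively,
\[
\gamma=\frac{\eta_w^2}{2\nu+1},\qquad
\gamma=\frac{2q^\nu\eta_w}{1+q^{2\nu}},\qquad
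\gamma=2q^\nu\eta_w,\qquad\text{where } q=\frac{\eta_w-1}{\eta_w+1}.
\]
The simplest earlier analysis of this type that we know is due to Kornhuber,
Peterseim and Yserentant \cite{KPY}, in a finite element setting. Both
\cite{HV} and \cite{KPY} first analyze the exact method, then estimate the
difference between the exact and approximate projections as an operator, and
finally rely on the energy stability of the coarse projection.

In this paper, we prove all four cases of \eqref{eq:HV} from a single identity,
without the last two of these steps. The modified prolongation has the form
$SP$. However crude the approximation, $S$ fixes every vector $\bw$ that is
$A$-orthogonal to the complement mentioned above. Hence
$\bw-SP\bc=S(\bw-P\bc)$, and $\bw-P\bc$ is exactly what the WAP controls.
Applying a prolongation smoother to the WAP remainder is a standard device of SA
theory \cite{VBM,BVV}. Our contribution is the observation that, used on $\bw$
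instead of $\bu$, it gives the perturbation term at once and saves a factor
$\eta_w$ for the SA polynomial. The first term of \eqref{eq:HV} already has a
one-line Cauchy--Schwarz proof \cite{MP,KPY}. We keep that line and claim no
novelty for it.

Section~\ref{sec:WAP} fixes the notation and writes the WAP in coordinates.
Section~\ref{sec:main} contains the main theorem, its proof, and the case of the
exact inverse. The three polynomials are inserted in Section~\ref{sec:poly}.
Section~\ref{sec:remarks} compares the argument with the earlier ones and
discusses the scope of the CG estimate, and Section~\ref{sec:concl} concludes.

\section{The weak approximation property in coordinates}\label{sec:WAP}
In this section, we state the assumptions. Let $A,D\in\mathbb R^{n\times n}$ be
SPD, and let $P\in\mathbb R^{n\times n_c}$ have full column rank, with
$0<n_c<n$. We write $\|\cdot\|$ for the Euclidean norm and its induced matrix
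norm, and $\|\bv\|_M=(\bv^TM\bv)^{1/2}$ for an SPD matrix $M$. The WAP with
constant $\eta_w$ is the condition
\begin{equation}\label{eq:WAP}
\min_{\bv_c}\|\bv-P\bv_c\|_D\le\eta_w\|\bv\|_A
\qquad\text{for all }\bv\in\mathbb R^n .
\end{equation}

Let $n_f=n-n_c$, and let the columns of $P_\perp\in\mathbb R^{n\times n_f}$ be a
$D$-orthonormal basis of the $D$-orthogonal complement of $\Range(P)$. Thus
$P_\perp^TDP=0$ and $P_\perp^TDP_\perp=I$. Each vector has a unique
representation $P\bc+P_\perp\by$, and its $D$-distance from $\Range(P)$ is
$\|P_\perp\by\|_D$. Therefore \eqref{eq:WAP} says precisely that
\begin{equation}\label{eq:W}
\|\by\|=\|P_\perp\by\|_D\le\eta_w\|P\bc+P_\perp\by\|_A
\qquad\text{for all }\bc\text{ and }\by .
\end{equation}
We put $A_f=P_\perp^TAP_\perp$, so that $\|P_\perp\bx\|_A=\|A_f^{1/2}\bx\|$. In
aggregation-based AMG, $D$ is diagonal and $P$ and $P_\perp$ are block diagonal.
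This matters for sparsity, but the estimates below do not use it.

\section{The modified coarse space and its energy error}\label{sec:main}
In this section, we define the exact and approximate modifications together and
prove the error estimate for both.

\subsection{Definition of the Modified Space}
Let $B$ be any $n_f\times n_f$ matrix, regarded as an approximation of
$A_f^{-1}$, and set
\begin{equation}\label{eq:def}
S=I-P_\perp BP_\perp^TA,\qquad \tP=SP,\qquad
\delta=\|A_f^{\frac12}(I-BA_f)\| .
\end{equation}
The modified coarse space is $\Range(\tP)$. Since $P^TD\tP=P^TDP$, the matrix
$\tP$ has full column rank. The Galerkin (upscaled) solution of $A\bu=\bbf$ is
$\tu=\tP(\tP^TA\tP)^{-1}\tP^T\bbf$, which is the vector of $\Range(\tP)$ closest
to $\bu$ in the $A$-norm.

\subsection{The Energy Error Estimate}
The following theorem is our main result.

\begin{theorem}\label{thm:main}
Let $P$ satisfy the WAP \eqref{eq:WAP}. Then, for every $B$ and every $\bu$,
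\begin{equation}\label{eq:main}
\|\bu-\tu\|_A\le\eta_w\|D^{-\frac12}A\bu\|+\eta_w\,\delta\,\|\bu\|_A .
\end{equation}
\end{theorem}

\begin{proof}
Split $\bu=\be+\bw$ $A$-orthogonally, with $\be\in\Range(P_\perp)$ and
$P_\perp^TA\bw=0$, and write $\bw=P\bc+P_\perp\by$. By \eqref{eq:def},
$S\bw=\bw$ and $SP_\perp=P_\perp(I-BA_f)$. Hence
\begin{equation}\label{eq:id}
\bw=S\bw=\tP\bc+\br,\qquad \br:=P_\perp(I-BA_f)\by ,
\end{equation}
and so $\|\bu-\tu\|_A\le\|\bu-\tP\bc\|_A\le\|\be\|_A+\|\br\|_A$. Now apply
\eqref{eq:W} once to $\be$ and once to $\bw$:
\begin{align}
\|\be\|_A^2&=\be^TA\bu\le\|\be\|_D\,\|D^{-\frac12}A\bu\|
   \le\eta_w\|\be\|_A\,\|D^{-\frac12}A\bu\|,\label{eq:e}\\
\|\br\|_A&\le\delta\,\|\by\|\le\eta_w\,\delta\,\|\bw\|_A
   \le\eta_w\,\delta\,\|\bu\|_A .\label{eq:r}
\end{align}
These give the two terms of \eqref{eq:main}.
\end{proof}

\begin{remark}\label{rem:notation}
In the notation of \cite{HV}, $\pi_D$ is the $D$-orthogonal projection onto
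$\Range(P)$, $\pi_f$ is the $A$-orthogonal projection onto $\Range(P_\perp)$, and
$\widetilde\pi_f=I-S$. Since $\bu-P\bc\in\Range(P_\perp)$, we have
$P\bc=\pi_D\bu$, $\bw=(I-\pi_f)\pi_D\bu$ and
$\br=(\widetilde\pi_f-\pi_f)\pi_D\bu$. So the proof also yields the intermediate
bound $\|\be\|_A+\|(\widetilde\pi_f-\pi_f)\pi_D\bu\|_A$ displayed in
\cite[Theorem~4.6]{HV}.
\end{remark}

\subsection{The Exact Inverse and the SAP}
The choice $B=A_f^{-1}$ gives Theorem~3.3, Corollary~3.4 and Theorem~3.5 of
\cite{HV}. The last of these, a weighted $\ell_2$ estimate, needs no duality
argument.

\begin{corollary}[Strong Approximation Property]\label{cor:exact}
Let $P$ satisfy the WAP \eqref{eq:WAP}, and let $B=A_f^{-1}$. Then
\[
\|\bu-\tu\|_A\le\eta_w\|D^{-\frac12}A\bu\|,\qquad
\|\bu-\tu\|_D\le\eta_w\|\bu-\tu\|_A .
\]
If moreover $A\le D$, that is, $\|\bv\|_A\le\|\bv\|_D$ for all $\bv$, then
\[
\|A\|\,\|\bu-\tu\|_A^2\le\|D\|\,\|\bu-\tu\|_A^2\le\eta_s\|A\bu\|^2,
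\qquad \eta_s:=\|D\|\,\|D^{-1}\|\,\eta_w^2 .
\]
\end{corollary}

\begin{proof}
The first bound is \eqref{eq:main} with $\delta=0$, and the SAP follows by
squaring it. Next, $\br=0$ and $P_\perp^TA\tP=0$, so $\bu-\tP\bc=\be$ is
$A$-orthogonal to $\Range(\tP)$. Thus $\bu-\tu=\be$, and the second bound is
\eqref{eq:W} for $\be$.
\end{proof}

\section{Estimates for approximate inverses}\label{sec:poly}
In this section, we bound $\delta$ for the polynomials of \cite{HV}. We then show
that the approximate orthogonality proved there also follows from
\eqref{eq:id}.

\subsection{Three Polynomial Approximations}
Assume $A\le D$. Together with \eqref{eq:W} for $\bc=0$, this gives
$\eta_w^{-1}\|\by\|\le\|P_\perp\by\|_A\le\|\by\|$. Hence $\eta_w\ge1$, and the
spectrum $\sigma(A_f)$ lies in $[\eta_w^{-2},1]$. Let $\nu\ge1$. For a polynomial
$p_\nu(t)=1-t\,s(t)$ of degree at most $\nu$, we take $B=s(A_f)$. Then
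$I-BA_f=p_\nu(A_f)$, and
\begin{equation}\label{eq:delta}
\delta=\max_{t\in\sigma(A_f)}\sqrt t\,|p_\nu(t)| .
\end{equation}
Let $T_k$ be the Chebyshev polynomial of the first kind. The SA polynomial and
the scaled Chebyshev polynomial are, respectively,
\begin{equation}\label{eq:polys}
p_\nu(t)=\frac{(-1)^\nu}{2\nu+1}\,\frac{T_{2\nu+1}(\sqrt t)}{\sqrt t}
\qquad\text{and}\qquad
p_\nu(t)=\frac{T_\nu\big(\frac{\beta+\alpha-2t}{\beta-\alpha}\big)}
              {T_\nu\big(\frac{\beta+\alpha}{\beta-\alpha}\big)},
\end{equation}
where $\alpha<\beta$ and
$\sigma(A_f)\subset[\alpha,\beta]\subset[\eta_w^{-2},1]$. As in the derivation of
\cite[Theorem~4.9]{HV}, the CG polynomial is the residual polynomial after $\nu$
steps of CG, started from zero, for the system
\begin{equation}\label{eq:CG}
A_f\bx=P_\perp^TA\pi_D\bu .
\end{equation}
It depends on $\bu$. We use only the standard characterization of CG
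\cite[Chapter~6]{Saad}: if $\bx$ solves \eqref{eq:CG}, this polynomial minimizes
$\|p(A_f)\bx\|_{A_f}$ over all $p$ of degree at most $\nu$ with $p(0)=1$.

\begin{corollary}\label{cor:poly}
Let $P$ satisfy the WAP \eqref{eq:WAP}, let $A\le D$, and put
$q=(\eta_w-1)/(\eta_w+1)$. Then
\[
\|\bu-\tu\|_A\le\eta_w\|D^{-\frac12}A\bu\|+\eta_w\,\delta_\nu\,\|\bu\|_A ,
\]
where $\delta_\nu=1/(2\nu+1)$ for the SA polynomial and
$\delta_\nu=2q^\nu/(1+q^{2\nu})$ for the Chebyshev polynomial. For the CG
polynomial of \eqref{eq:CG}, $\delta_\nu$ is the smaller of these two numbers.
\end{corollary}

\begin{proof}
Insert \eqref{eq:polys} into \eqref{eq:delta} and use $|T_k|\le1$ on $[-1,1]$.
For the SA polynomial, this gives $\delta\le1/(2\nu+1)$. For the Chebyshev
polynomial, it gives
$\delta\le1/T_\nu\big(\frac{\beta+\alpha}{\beta-\alpha}\big)$. Since
$\beta/\alpha\le\eta_w^2$ and $T_\nu$ increases on $[1,\infty)$,
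\[
T_\nu\Big(\frac{\beta+\alpha}{\beta-\alpha}\Big)
\ge T_\nu\Big(\frac{\eta_w^2+1}{\eta_w^2-1}\Big)
=T_\nu\Big(\frac{q+q^{-1}}2\Big)=\frac{q^\nu+q^{-\nu}}2 .
\]
Theorem~\ref{thm:main} now proves these two cases.

For CG, note that $\be$, $\bc$ and $\by$ in the proof of
Theorem~\ref{thm:main} do not depend on $B$. As $P\bc=\pi_D\bu$, the equation
$P_\perp^TA\bw=0$ says that $-\by$ solves \eqref{eq:CG}. So CG minimizes
$\|\br\|_A=\|p_\nu(A_f)\by\|_{A_f}$, and it inherits the bound \eqref{eq:r} from
both polynomials in \eqref{eq:polys}, with $[\alpha,\beta]=[\eta_w^{-2},1]$. In
the degenerate case $\eta_w=1$, we have $A_f=I$, and one step gives $\br=0$.
\end{proof}

Because $\eta_w\ge1$, Corollaries~\ref{cor:exact} and~\ref{cor:poly} contain all
four cases of \eqref{eq:HV}.

\begin{remark}
Multiplying the SA estimate by $\|D\|^{1/2}$ gives the perturbed SAP
\[
\|A\|^{\frac12}\|\bu-\tu\|_A\le\|D\|^{\frac12}\|\bu-\tu\|_A
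\le\eta_s^{\frac12}\|A\bu\|+\frac{\eta_w\|D\|^{\frac12}}{2\nu+1}\,\|\bu\|_A .
\]
This is \cite[Corollary~4.7]{HV} as printed. Deducing it from
\cite[Theorem~4.6]{HV} would give $\eta_w^2$ in the last term.
\end{remark}

\subsection{The Angle Between the Two Spaces}
For the SA polynomial and $A\le D$, the next statement gives
\cite[Theorem~4.4]{HV}, again with $\eta_w/(2\nu+1)$ in place of
$\eta_w^2/(2\nu+1)$.

\begin{corollary}
Let $P$ satisfy the WAP \eqref{eq:WAP}. For every $B$, every
$\bv\in\Range(P_\perp)$ and every $\bc\in\mathbb R^{n_c}$,
\[
|\bv^TA\tP\bc|\le\eta_w\,\delta\,\|\bv\|_A\,\|\tP\bc\|_A .
\]
\end{corollary}

\begin{proof}
Take $\bu=P\bc$ in the proof of Theorem~\ref{thm:main}. By \eqref{eq:id},
$\tP\bc=\bw-\br$, where $\bw$ is $A$-orthogonal to both $\bv$ and $\br$. Hence
$|\bv^TA\tP\bc|\le\|\bv\|_A\|\br\|_A$ and $\|\bw\|_A\le\|\tP\bc\|_A$. It remains
to use $\|\br\|_A\le\eta_w\delta\|\bw\|_A$ from \eqref{eq:r}.
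\end{proof}

\section{Remarks on earlier proofs and on the CG polynomial}\label{sec:remarks}
The proofs are now complete. In this section, we identify the steps that have
been removed and explain why the CG estimate refers to a single polynomial.

\subsection{Comparison with Earlier Proofs}
The trial vector $\tP\bc$ and the two error components $\be$ and $\br$ are those
of \cite{HV,KPY}, and \eqref{eq:e} is the argument of \cite{MP}. Both \cite{HV}
and \cite{KPY} begin by identifying the Galerkin solution of the exact method
(\cite[Lemma~3.1 and Theorem~3.2]{HV}, \cite[Lemma~2.1]{KPY}). They then view
$\br$ as the operator $\widetilde\pi_f-\pi_f$ applied to $\pi_D\bu$, and bound
this operator in energy norm by $\rho=\|p_\nu(A_f)\|$
(\cite[Lemma~4.5]{HV}, \cite[Lemma~3.2]{KPY}). What remains is to bound the
energy of $\pi_D\bu$ or of $\pi_f\pi_D\bu$.

In \cite{HV}, this is done with the scaling $A\le D$ and Kato's identity
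$\|\pi_D\|_A=\|I-\pi_D\|_A$. In \cite[Theorem~3.3]{KPY}, a second triangle
inequality is used. Transcribed to the present setting, it gives
\[
\|\bu-\tu\|_A\le(1+\rho)\|\be\|_A+\rho\,\|(I-\pi_D)\bu\|_A .
\]
This still calls for an energy bound on $I-\pi_D$, and its leading term has a
factor $1+\rho$ that is absent from \eqref{eq:HV}.

Identity \eqref{eq:id} replaces this whole chain. It expresses $\br$ directly
through the coordinate $\by$, whose bound is the hypothesis \eqref{eq:W} itself.
It also explains the better constant. Since $\by$ is controlled in the Euclidean
norm, the quantity that enters is $\max\sqrt t\,|p_\nu(t)|$, which the SA
polynomial is designed to make small. Passing through $\rho=\max|p_\nu(t)|$
requires division by $\sqrt t\ge\eta_w^{-1}$, and this is the source of the second
factor $\eta_w$ in \cite{HV}.

\subsection{Example: CG Applied Column by Column}
Like \cite[Theorem~4.9]{HV}, the CG case of Corollary~\ref{cor:poly} uses one
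polynomial for all columns of $P$. One could instead run CG separately on each
column of $P_\perp^TAP$, collect the iterates in a matrix $X$, and set
$\tP=P-P_\perp X$. For that method, \eqref{eq:HV} with $\gamma=2q^\nu\eta_w$ can
fail.

Let $D=[\,P\ \ P_\perp]=I_5$ with $n_c=3$, and define $A$ by
\[
\|P\bc+P_\perp\by\|_A^2=\|\by-\tau G\bc\|_{A_f}^2+\tau\|G\bc\|^2+\epsilon\|\bc\|^2,
\]
where $A_f=\diag(\frac12,\frac23)$ and $G\bc=(c_1-c_3,\,c_2-c_3)^T$. Fix
$\tau\in(0,\frac14]$ so small that $A\le I$ for all small $\epsilon>0$. Since
\[
\|\by\|\le\sqrt2\,\|\by-\tau G\bc\|_{A_f}+\tau\|G\bc\|
\le\sqrt{2+\tau}\;\|P\bc+P_\perp\by\|_A ,
\]
the WAP holds with $\eta_w=\frac32$. For $\nu=1$, this gives $\gamma=\frac35$.

One CG step is exact precisely when the nonzero right-hand side is an eigenvector
of $A_f$. This holds for the first two columns of $P_\perp^TAP=-\tau A_fG$ but
not for the third. The three exact solutions sum to zero, so the columns of $X$ do
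not. Hence $\bu=(1,1,1,0,0)^T\notin\Range(\tP)$. The matrix $\tP$ is independent
of $\epsilon$, and $\bu$ spans the kernel of $A$ at $\epsilon=0$. Therefore
$\tP^TA\tP$ stays uniformly positive definite as $\epsilon\to0$. From
$A\bu=\epsilon\bu$ we get $\|\tu\|_A=O(\epsilon)$, whereas
$\|\bu\|_A=\sqrt{3\epsilon}$. After division by $\|\bu\|_A$, the left side of
\eqref{eq:HV} tends to $1$ and the right side tends to $\frac35$.

\section{Conclusions}\label{sec:concl}
We have derived the energy error estimates of Hu and Vassilevski from the
identity $S\bw=\bw$ and two applications of the WAP. The argument treats the exact
inverse and any approximate inverse $B$ together, and $B$ enters the bound only
through the number $\delta$. The scaling $A\le D$ is needed only to bound $\delta$
for specific polynomials and to state the SAP in its customary form. The coarse
spaces are those of \cite{HV}, to which we refer for their sparsity and for
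numerical experiments.

\end{document}
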